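# Does MASA Need Confidence Bounds? A Short Proof of Its Loss Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Commercial machine learning (ML) APIs are updated without notice, and each query spent on measuring an update costs money. Chen, Cai, Zaharia and Zou proposed an adaptive sampler, MASA, for this task. They showed that its loss after $N$ queries exceeds that of the best fixed allocation by $O(N^{-5/4}\log^{1/4}N)$. Their proof, like earlier analyses of adaptive stratified sampling, first certifies that the sampler's index is an upper confidence bound. We show that this step is unnecessary, and prove the guarantee in about a page from one martingale and one round of the algorithm. The only result quoted is the Azuma–Hoeffding inequality. The same proof covers the exploration parameter $a=1$, which is used in practice but was left unanalyzed, and gives the rate $O(N^{-5/4})$ there.

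## 1 Introduction

An application built on a third-party ML API inherits every change made to the provider's model. For example, Chen, Cai, Zaharia and Zou [1] found that accuracy moved by more than 1% within a year on 12 of 36 API–dataset pairs. To measure such shifts cheaply, they designed MASA. It splits a dataset into partitions and repeatedly queries the partition with the largest index, which combines an estimated uncertainty score with an exploration bonus.

Their main result [1, Theorem 2] says that MASA performs almost as well as an allocation that knows the true scores. The proof uses five auxiliary lemmas and several pages of estimates. It is built around the requirement that the bonus exceed the error of every estimated score at every time.

In this paper we give a proof that does without this requirement. It rests on two observations. First, for *any* sampling rule, replacing the random sample sizes in the estimator's denominators by the optimal ones gives *exactly* the optimal loss. So it suffices to show that no partition falls far short of its optimal size. Second, this follows from one inequality, taken at one round and read twice. Its bonus term shows that every partition already has many samples, so the scores are accurate. Its score term then shows that every partition has nearly its optimal share.

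**Contributions.**

1. We give a short, self-contained proof of MASA's guarantee (Theorem 2, proved in Appendices C.1–C.3).
2. The proof weakens the hypothesis $a>2\log L+\log K+\frac94\log N$ to $a\ge1$. It thus covers the choice $a=1$, whose analysis is posed as an open problem in [1, Appendix B].
3. A few more lines transfer the bound from the loss of [1] to the true mean squared Frobenius error (Corollary 3).

**Related Work.**

**Monitoring ML APIs:** The problem, the algorithm and the rate are due to [1]. Later work collected longitudinal API data [2] and tested which model an API serves [3]. We know of no shorter proof of MASA's guarantee in the literature.

**Stratified sampling with confidence bounds:** The optimal allocation is Neyman's [4]. The closest earlier analysis is that of MC-UCB by Carpentier and Munos [5] and Carpentier, Munos and Antos [6], whose plan the proof in [1] shares. MC-UCB has scalar observations and a different bonus, so those theorems do not apply directly to MASA. We keep one device from this line of work: comparing indices at the last draw from a well-sampled partition. That the bonus by itself forces polynomially many samples is also known [7, Appendix A.2]. Yu, Zhai and Sra [8] give a short last-draw argument and also treat a bonus without a logarithm. They bound a surrogate, however, obtained by inserting random sample sizes into the variance formula for fixed ones.

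**Martingales and forced exploration:** The martingale we use appears in the central limit theorem of Étoré and Jourdain [9]. Antos, Grover and Szepesvári [10] combine explicit forced exploration with Wald's second identity. Our Lemma 4 is a normalized form of that identity, and we prove it directly.

## 2 The Shift Estimation Problem

An API assigns a label $\hat y(x)\in[L]$ to each point $x$ of a dataset $D$ whose true labels $y(x)$ are known. Its confusion matrix is $C_{ij}=\Pr[y(x)=i,\ \hat y(x)=j]$, for $x$ uniform in $D$. Given an older matrix $C^o$, the task is to estimate the shift $\Delta C=C-C^o$ from $N$ queries.

## 3 MASA and Its Loss Guarantee

We recall the setting of [1] in vector notation. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Partitions and Queries

The dataset is split into $LK$ partitions $D_s$, where $s=(i,k)$ records a true label and one of $K$ difficulty levels. Let $p_s=|D_s|/|D|$.

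In round $n$, the sampler uses the past to choose a partition $I_n$. It queries the API on a fresh uniform point of that partition, drawn with replacement. We encode the predicted label as a standard basis vector $Y_n\in\mathbb R^L$. Given the past and $I_n=s$, its mean is the label distribution $\mu_s$ on $D_s$.

### 3.2 The Loss of an Allocation

At any moment, $t_s$ denotes the number of samples drawn so far from $D_s$, and $\hat\mu_s$ their average. After round $N$, we write $T_s$ for $t_s$ and put $e_s=p_s(\hat\mu_s-\mu_s)$.

Row $i$ of the estimate $\Delta\hat C$ is $\sum_k p_{i,k}\hat\mu_{i,k}-C^o_i$, so its error is $\sum_k e_{i,k}$. The loss of a sampler $\mathcal A$, as defined in [1], is
$$\mathcal L(\mathcal A,N)=\mathbb E\sum_s\|e_s\|^2 .$$

### 3.3 Uncertainty Scores and the Best Fixed Allocation

The uncertainty score of $D_s$ is $\sigma_s^2=1-\|\mu_s\|^2$. It equals $\mathbb E\|Y-\mu_s\|^2$ for a sample $Y$ from $D_s$. As in [1, Appendix C], all $p_s$ and $\sigma_s$ are assumed positive. Put
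$$\gamma=\min_s p_s\sigma_s,\qquad \lambda=\frac1N\sum_s p_s\sigma_s,\qquad N_s^*=\frac{p_s\sigma_s}{\lambda}.$$
Then $\sum_sN_s^*=N$, $\lambda\le1/N$ and $N_s^*\ge\gamma N$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$, $K$ and $\gamma$.

Fixed sample sizes $m_s$ give the loss $\sum_sp_s^2\sigma_s^2/m_s$. The benchmark $\mathcal A^*$ minimizes this over positive reals with $\sum_sm_s=N$.

**Lemma 1** (Neyman [4]). *The minimum is attained at $m_s=N_s^*$, and $\mathcal L(\mathcal A^*,N)=N\lambda^2$.*

### 3.4 The Adaptive Sampler

MASA estimates $\sigma_s^2$ by the fraction of pairs of samples from $D_s$ whose labels differ [1, (3.1)]. Among the $t_s(t_s-1)$ ordered pairs, exactly $t_s^2(1-\|\hat\mu_s\|^2)$ differ. Thus
$$\hat\sigma_s^2=\frac{t_s}{t_s-1}\bigl(1-\|\hat\mu_s\|^2\bigr)\in[0,1].\tag{3.1}$$

> **Algorithm (MASA [1]).** Sample every partition twice. In each remaining round, sample a partition that maximizes the index
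> $$B_s=\frac{p_s}{t_s}\Bigl(\hat\sigma_s+(a/t_s)^{1/4}\Bigr).$$

**Theorem 2.** *For $N>4LK$ and $1\le a\le N$,*
$$\mathcal L(\mathrm{MASA},N)-\mathcal L(\mathcal A^*,N)\le O\bigl(a^{1/4}N^{-5/4}\bigr).$$

This contains the theorem of [1]. There $a>2\log L+\log K+\frac94\log N>1$, and the proof takes $a$ of order $\log N$. For such $a$, our bound is $O(N^{-5/4}\log^{1/4}N)$. The finitely many $N$ with $a>N$ affect only the constant, since the loss never exceeds 2.

Under adaptive sampling the errors $e_s$ can be correlated, so the loss need not equal the mean squared error of $\Delta\hat C$. The bound holds for that error too.

**Corollary 3.** *Under the same hypotheses,*
$$\mathbb E\|\Delta\hat C-\Delta C\|_F^2-\mathcal L(\mathcal A^*,N)\le O\bigl(a^{1/4}N^{-5/4}\bigr).$$

## 4 Comparison with the Earlier Proof

The table shows what becomes of each step in [1]. The analysis of MC-UCB [5, 6] likewise uses a variance concentration bound, valid confidence bounds and Wald's identity.

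| Step in [1] | Here |
|---|---|
| McDiarmid's inequality for the pairwise score estimator (Lemma 3) | An algebraic identity writes the score error in terms of the martingale that also gives the loss |
| Tuning $a$ so that the index is a confidence bound at all times | Not needed |
| Per-partition sample sequences, stopping times and Wald's identity (Lemma 4) | Orthogonality of increments at the fixed time $N$ |
| Induction over the algorithm's state (Lemma 5) | Counting pairs |
| Index comparison and a two-case bound on sample sizes (Lemmas 6 and 7) | One inequality, with no cases |

Dropping the second step is what lets us reach $a=1$, where the confidence property is false. Indeed, fix $t>\sigma_s^{-4}$. With a positive probability that does not depend on $N$, the first $t$ labels from $D_s$ agree, and then $\hat\sigma_s+t^{-1/4}<\sigma_s$.

## 5 Conclusion

MASA's guarantee needs only two properties of the bonus. It is large enough to force about $N^{4/5}$ samples from every partition. It is also small enough to change the index by only a factor $1+O((a/N)^{1/4})$ at the optimal sample size. Using just these properties gives a shorter proof and a wider range of parameters.

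## References

[1] L. Chen, T. Cai, M. Zaharia, J. Zou. Did the model change? Efficiently assessing machine learning API shifts. arXiv:2107.14203, 2021. A later version appeared at ICLR 2022; our numbering follows the arXiv text.

[2] L. Chen, Z. Jin, S. Eyuboglu, C. Ré, M. Zaharia, J. Zou. HAPI: A large-scale longitudinal dataset of commercial ML API predictions. *NeurIPS*, 2022.

[3] I. Gao, P. Liang, C. Guestrin. Model equality testing: Which model is this API serving? *ICLR*, 2025.

[4] J. Neyman. On the two different aspects of the representative method. *J. Royal Statistical Society* 97:558–625, 1934.

[5] A. Carpentier, R. Munos. Finite time analysis of stratified sampling for Monte Carlo. *NIPS*, 2011.

[6] A. Carpentier, R. Munos, A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16:2231–2271, 2015.

[7] A. Carpentier, R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

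[8] T. Yu, X. Zhai, S. Sra. Near optimal stratified sampling. arXiv:1906.11289, 2019.

[9] P. Étoré, B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability* 12, 2010. arXiv:0711.4514.

[10] A. Antos, V. Grover, C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science* 411, 2010.

[11] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19:357–367, 1967.

---

## Appendix

**Outline.** Appendix A explains why two side conditions cannot be dropped. Appendix B treats the incremental form of the score. Appendix C contains the proofs. It does not depend on A or B and can be read first.

## A Discussion of Limitations

The proof in [1] uses two conditions that its theorem does not repeat: an upper limit on $a$, and positive scores. Without either one the bound is false. Both examples below take $L=2$, $K=1$ and $p_1=p_2=\frac12$.

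**Some upper limit on $a$ is needed.** Let $\sigma_1\ne\sigma_2$, let $N$ be even, and put $a=N^9$. For $2\le t<t'\le N$ we have $a^{1/4}(t^{-5/4}-t'^{-5/4})\ge\frac54$, so the less sampled partition always has the larger index. Hence $T_1=T_2=N/2$, and by (C.1) the excess loss is $(\sigma_1-\sigma_2)^2/(4N)$.

**Positive scores are needed.** Let $\sigma_1>0=\sigma_2$ and $1\le a=O(\log N)$, and put $m=(a^{1/4}N/\sigma_1)^{4/5}$. Then $B_2=\frac12a^{1/4}t_2^{-5/4}$. On the event $G$ of Lemma 5, we always have $B_1\ge(1-o(1))\sigma_1/(2N)$. This follows from the bonus when $t_1\le N^{3/4}$, and from the lemma otherwise.

Comparing indices at the last draw from $D_2$ gives $T_2\le(1+o(1))m$, so $T_1\sim N$. Comparing them at the last draw from $D_1$ then gives $T_2\ge(1-o(1))m$. Thus $T_1=N-(1+o(1))m$ on $G$, while $\Pr[G^c]=O(N^{-2})$. By (C.1),
$$\mathcal L(\mathrm{MASA},N)\ge\frac{\sigma_1^2}{4}\cdot\frac{N-(1+o(1))m}{\bigl(N-(1+o(1))m\bigr)^2}=\frac{\sigma_1^2}{4N}\Bigl(1+(1+o(1))\frac mN\Bigr).$$
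The benchmark is $\sigma_1^2/(4N)$, so the excess loss is at least of order $N^{-6/5}$.

## B Technical Details

**Incremental score.** Suppose the $t$-th sample from a partition, $t\ge2$, agrees with $H$ earlier ones. It adds $t-1-H$ disagreeing unordered pairs, so (3.1) obeys
$$\hat\sigma^2\leftarrow\hat\sigma^2+\frac2t\Bigl(1-\frac H{t-1}-\hat\sigma^2\Bigr).$$
This is the update analyzed in [1, Appendix C].

**The printed variant.** The pseudocode in [1] has $1/t$ in place of $2/t$. Our results hold for that version too. Let $X_1,X_2,\dots$ be the samples from $D_s$, with running averages $\bar X_u$. The printed update starts from 0 and unrolls to
$$\frac1t\sum_{u=2}^t\bigl(1-\langle X_u,\bar X_{u-1}\rangle\bigr).$$

With $G$ and $R$ as in Lemma 5, we have $\|\bar X_u-\mu_s\|_\infty\le R/u$ on $G$. Replacing each $\bar X_{u-1}$ by $\mu_s$ and adding the term $u=1$ therefore changes the expression by $O(R\log N/t)$. The result is $1-\langle\bar X_t,\mu_s\rangle$, which is within $R/t$ of $\sigma_s^2$. So Lemma 5 holds with an extra factor $\log N$. The proof of Theorem 2 is unaffected, because $R\log N/N^{4/5}=O(N^{-1/4})$.

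## C Proofs

### C.1 Two Lemmas on One Martingale

For each partition, define
$$S_s(n)=\sum_{m\le n}\mathbf 1\{I_m=s\}\,(Y_m-\mu_s).$$
This is a martingale in $n$, and its current value is $S_s=t_s(\hat\mu_s-\mu_s)$.

**Lemma 4.** *Every sampler that visits all partitions satisfies*
$$\mathbb E\sum_s\Bigl(\frac{T_s}{N_s^*}\Bigr)^2\|e_s\|^2=N\lambda^2 .$$

*Proof.* Martingale increments are orthogonal, so
$$\mathbb E\|S_s(N)\|^2=\sum_{m\le N}\sigma_s^2\Pr[I_m=s]=\sigma_s^2\,\mathbb ET_s.\tag{C.1}$$
Now use $(T_s/N_s^*)\,e_s=\lambda S_s(N)/\sigma_s$ and $\sum_sT_s=N$. ∎

We next use the Azuma–Hoeffding inequality [11]: a real martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\Pr[|M_n|>x]\le2e^{-x^2/(2n)}$ for $x>0$.

**Lemma 5.** *Let $R=\sqrt{6N\log N}$, and let $G$ be the event that $\|S_s(n)\|_\infty\le R$ for all $s$ and all $n\le N$. Then $\Pr[G^c]=O(N^{-2})$. On $G$, whenever $t_s\ge2$,*
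$$|\hat\sigma_s-\sigma_s|=O(R/t_s).$$

*Proof.* There are $L^2KN$ choices of partition, coordinate and round. Each violates the bound with probability at most $2N^{-3}$. This proves the first claim.

Rearranging (3.1) gives
$$t_s(\hat\sigma_s^2-\sigma_s^2)=\hat\sigma_s^2-\langle S_s,\ \hat\mu_s+\mu_s\rangle .$$
On $G$ the right side is at most $1+2R$ in absolute value, since $\hat\mu_s$ and $\mu_s$ are probability vectors. Divide by $t_s(\hat\sigma_s+\sigma_s)\ge t_s\sigma_s$. ∎

### C.2 Proof of Lemma 1

By Cauchy–Schwarz, $N\sum_sp_s^2\sigma_s^2/m_s\ge(\sum_sp_s\sigma_s)^2=N^2\lambda^2$, with equality at $m_s=N_s^*$. ∎

### C.3 Proof of Theorem 2

Put $\varepsilon=(a/N)^{1/4}$, so that $N^{-1/4}\le\varepsilon\le1$. We always have $\sum_s\|e_s\|^2\le2$, so we may assume that $N$ exceeds a constant depending on $L,K,\gamma$. Suppose that $G$ holds.

Since $\sum_sT_s=\sum_sN_s^*$, some partition $r$ has $T_r\ge N_r^*\ge\gamma N>2$. Its last sample was therefore chosen by the index. Consider the state just before that draw. There $t_r\ge N_r^*-1$, so Lemma 5 gives
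$$B_r=\lambda\cdot\frac{N_r^*}{t_r}\cdot\frac{\hat\sigma_r+(a/t_r)^{1/4}}{\sigma_r}\le(1+O(\varepsilon))\,\lambda .$$
As $B_r$ is the largest index, every $s$ satisfies
$$\frac{p_s\hat\sigma_s}{t_s}+\frac{p_s\,a^{1/4}}{t_s^{5/4}}\le(1+O(\varepsilon))\,\lambda.\tag{C.2}$$

We read (C.2) twice. The right side is $O(1/N)$ and $a\ge1$, so the *second* term gives $t_s=\Omega(N^{4/5})$. Since $R/N^{4/5}=O(N^{-1/4})$, Lemma 5 now yields $\hat\sigma_s=(1+O(N^{-1/4}))\sigma_s$. The *first* term, with $p_s\sigma_s=\lambda N_s^*$, then gives
$$\frac{N_s^*}{T_s}\le\frac{N_s^*}{t_s}\le1+O(\varepsilon).\tag{C.3}$$

Use (C.3) on $G$ and the trivial bound 2 off $G$. By Lemma 4,
$$\mathcal L(\mathrm{MASA},N)\le(1+O(\varepsilon))\,\mathbb E\sum_s\Bigl(\frac{T_s}{N_s^*}\Bigr)^2\|e_s\|^2+2\Pr[G^c]=(1+O(\varepsilon))N\lambda^2+O(N^{-2}).$$
Since $N\lambda^2=\mathcal L(\mathcal A^*,N)\le1/N$, the excess loss is at most $O(\varepsilon/N)=O(a^{1/4}N^{-5/4})$. ∎

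### C.4 Proof of Corollary 3

The mean squared Frobenius error equals the loss plus $LK(K-1)$ terms $\mathbb E\langle e_s,e_{s'}\rangle$ with $s\ne s'$. It suffices to show that each is $O(\varepsilon/N)$.

Put $z_s=(T_s/N_s^*)e_s=\lambda S_s(N)/\sigma_s$. Then $\mathbb E\langle z_s,z_{s'}\rangle=0$, because increments from different rounds are orthogonal and each round moves only one of the martingales.

On $G$, (C.3) gives $T_s\ge(1-O(\varepsilon))N_s^*$ for every $s$. Both the $T_s$ and the $N_s^*$ sum to $N$, so also $T_s\le N_s^*+O(\varepsilon N)$. Hence $N_s^*/T_s=1+O(\varepsilon)$ on $G$, and
$$|\langle e_s,e_{s'}\rangle-\langle z_s,z_{s'}\rangle|\le O(\varepsilon)\bigl(\|z_s\|^2+\|z_{s'}\|^2\bigr).$$
Off $G$ the left side is $O(1)$, since $T_s/N_s^*\le1/\gamma$. Taking expectations and applying Lemma 4 gives
$$|\mathbb E\langle e_s,e_{s'}\rangle|\le O(\varepsilon)N\lambda^2+O(N^{-2})=O(\varepsilon/N).\qquad∎$$
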